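# Minimax Inhomogeneous Submatrix Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of $m$ known $k\times k$ mean templates planted, with their row and column order preserved, in an $n\times n$ Gaussian matrix, where $mk\le n/2$. Oren-Loberman, Jerbi, Bendory and Huleihel introduced this model with a uniformly random placement. We consider the worst-case placement. We determine the minimax threshold up to polylogarithmic factors for every family of non-spiky templates with arbitrary signs, provided that each row and column meets at most polylogarithmically many blocks. The threshold is attained by the scan test together with one multiscale quadratic test that does not depend on the templates. For non-spiky blocks that share no rows or columns, we also prove a low-degree lower bound matching our efficient tests up to polylogarithmic factors. Checkerboard templates show that the uniform prior can be far from least favorable: for $k\ge n^{4/5}$, the minimax energy threshold can exceed the Bayes threshold by a factor $k^{1/2-o(1)}$.

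## 1 Introduction

We consider the problem of deciding whether an $n\times n$ matrix of standard Gaussian noise contains $m$ hidden $k\times k$ blocks. The mean of each block is a known template whose entries may vary in size and sign. The rows and columns of a block are arbitrary, but they appear in the same order as in the template. We seek tests that succeed for every placement of the blocks.

The homogeneous problem, in which the template is constant, is well understood. Its minimax boundary was found in [BI13] and refined in [KC26, GM26], its computational limits were studied in [MW15, BBH19], and multiple blocks were treated in [DHB24]. For one homogeneous block, row and column permutations act transitively on the alternatives, so the uniform placement is least favorable. An inhomogeneous template breaks this symmetry. The gaps between the planted rows can now deform the signal, and a well-chosen deformation may hide it better than a random one.

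The closest work is that of Oren-Loberman, Jerbi, Bendory and Huleihel [OJBH26], who introduced the template model. For bounded non-spiky templates of maximal energy $\mathcal E$ and a uniform placement, they give the impossibility condition $\mathcal E=o(k\wedge n^2/(m^2k^2))$. They also analyze a scan test and a sum test, with guarantees that hold for each placement. The scan succeeds when $\mathcal E=\omega(k\log(n/k))$. The sum test reaches the scale $n^2/(m^2k^2)$ only when the entries do not cancel. For signed templates, the whole range between $n^2/(m^2k^2)$ and $k$ is therefore left open.

We determine how far these placement-by-placement guarantees can be improved. We define a quadratic form $Q$, depending only on $n$, and let $\Lambda$ be its minimum over all placements of the noiseless signal. Assume that $mk\le n/2$, that the templates are non-spiky, and that each row and column meets at most polylogarithmically many blocks. Then, up to polylogarithmic factors,
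$$\text{minimax detection is possible}\iff \Lambda\vee\frac{\mathcal E}{k}\ge 1 .$$
If the blocks share no rows or columns, the corresponding boundary for low-degree polynomials is $\Lambda\vee\mathcal E/k^2=1$, and it is attained in linear time without knowledge of the templates. This answers the minimax version of the low-degree question raised in [OJBH26]. For a rank-one template we compute $\Lambda$ from the $4/3$-variation of its factors.

A polynomial gap between Bayes and minimax thresholds is known for detecting a path of elevated mean in a lattice [ACHZ08]. The lower bound there uses the unpredictable paths of [BPP98, HM98]. Our random warp and Lemma 4 adapt that idea. Our statistic is in the tradition of multiscale chi-square tests [Spo96] and of the quadratic statistic for paths in [CZ18]. The new difficulty is that the template is an arbitrary signed matrix. The prior must be fitted to it, and must create cancellation between two independent placements at every pair of row and column scales.

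**Notation.** We write $[k]=\{1,\dots,k\}$ and $L=\lceil\log_2n\rceil$. For a matrix $A$, $A(U\times V)$ is the sum of its entries over $U\times V$, and similarly for vectors. Row and column sums are $A_{u\bullet}$ and $A_{\bullet v}$. The indicator vector of $I$ is $\mathbf 1_I$, and $\delta_i=\mathbf 1_{\{i\}}$. For a real random variable, $\|\cdot\|_p$ is its $L^p$ norm. Limits are taken as $n\to\infty$, and $C$ is an absolute constant that may change between occurrences. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for all large $n$, and $a\approx b$ if $a\lesssim b\lesssim a$.

## 2 Problem Formulation

**Templates and placements.** Throughout, $mk\le n/2$. Fix templates $M_1,\dots,M_m\in\mathbb R^{k\times k}$, not all zero. A placement consists of pairwise disjoint blocks $S_\ell\times T_\ell\subset[n]^2$, $\ell\in[m]$, with $|S_\ell|=|T_\ell|=k$. Its signal $Y$ equals $(M_\ell)_{uv}$ at the $u$-th smallest row of $S_\ell$ and the $v$-th smallest column of $T_\ell$, and vanishes outside the blocks.

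Let $\mathcal Y_\kappa$ be the set of signals of placements in which each row and column meets at most $\kappa$ blocks. Thus $\mathcal Y_m$ is the full non-consecutive family of [OJBH26], and in $\mathcal Y_1$ the blocks share no rows or columns.

Put
$$\mathcal E=\max_\ell\|M_\ell\|_F^2,\qquad \lambda_\ell=\max_{u,v}|(M_\ell)_{uv}|,\qquad\lambda=\max_\ell\lambda_\ell .$$
Let $\rho$ be the largest squared Euclidean norm of a row or column of a template.

**Definition 1.** The templates are *non-spiky* if $k^2\lambda_\ell^2\le C_{\rm sp}\|M_\ell\|_F^2$ for all $\ell$, with $C_{\rm sp}$ independent of $n$.

This is one of the two conditions defining the smooth-signal regime of [OJBH26]. It gives $\lambda^2\le C_{\rm sp}\mathcal E/k^2$ and $\rho\le C_{\rm sp}\mathcal E/k$.

**Detection model.** Let $\mathsf Z$ have independent standard normal entries. We observe $\mathsf X=\mathsf Z$ under $\mathbb P_0$, and $\mathsf X=Y+\mathsf Z$ under $\mathbb P_Y$.

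**Goal.** The risk of a test $\mathcal A$ and the minimax risk are
$$\mathsf R(\mathcal A)=\mathbb P_0(\mathcal A=1)+\max_{Y\in\mathcal Y_\kappa}\mathbb P_Y(\mathcal A=0),\qquad \mathsf R^\star=\inf_{\mathcal A}\mathsf R(\mathcal A).$$
We ask when $\mathsf R^\star\to0$ and when $\mathsf R^\star\to1$.

Given a prior on $\mathcal Y_\kappa$, let $\mathsf L$ be the likelihood ratio of the mixture to $\mathbb P_0$. Let $\mathsf L^{\le\mathsf D}$ be its projection in $L^2(\mathbb P_0)$ onto polynomials of degree at most $\mathsf D$. If $\|\mathsf L^{\le \mathsf D}\|=1+o(1)$, then the means of any such polynomial under the two hypotheses differ by a vanishing fraction of its null standard deviation. This is the usual low-degree evidence for computational hardness [KWB22].

## 3 Main Results

### 3.1 Upper bounds

**Global test.** Let $\mathcal D_r$ be the partition of $[n]$ into the nonempty sets $(j2^r,(j+1)2^r]\cap[n]$. Define
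$$Q(X)=\frac1n\sum_{r,q=0}^L2^{-(r+q)/2}\sum_{I\in\mathcal D_r,\,J\in\mathcal D_q}X(I\times J)^2,\qquad \Lambda=\min_{Y\in\mathcal Y_\kappa}Q(Y).\tag{1}$$
The multiscale test $\mathcal A_{\sf ms}$ rejects when $Q(\mathsf X)-\mathbb EQ(\mathsf Z)\ge\log^2n$. It runs in time $O(n^2)$ and uses neither $k$, $m$ nor the templates.

**Scan tests.** Take a template $M_\ell$ of energy $\mathcal E$. The test $\mathcal A_{\sf scan}$ rejects if its inner product with some $k\times k$ submatrix of $\mathsf X$ is at least $\mathcal E/2$. The test $\mathcal A_{\sf max}$ rejects if some $|\mathsf X_{ij}|\ge3\sqrt{\log n}$.

**Theorem 1 (Upper bounds).** *For any templates and any $\kappa$:*

1. *If $\Lambda\ge2\log^2n$, then $\mathsf R(\mathcal A_{\sf ms})=o(1)$.*
2. *If $\mathcal E=\omega(k\log(n/k))$, then $\mathsf R(\mathcal A_{\sf scan})=o(1)$.*
3. *If $\mathcal E=\omega(k^2\log n)$, then $\mathsf R(\mathcal A_{\sf max})=o(1)$.*

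Item 2 is from [OJBH26], and item 3 is standard.

### 3.2 Lower bounds

The next two theorems are our main results. In both, $c$ is a sufficiently large absolute constant.

**Theorem 2 (Minimax lower bound).** *For any templates and any $\kappa$, if $\Lambda\vee\kappa\rho\le(\log n)^{-c}$, then $\mathsf R^\star=1-o(1)$.*

**Theorem 3 (Non-spiky templates).** *Let the templates be non-spiky, let $\kappa=1$, and suppose that $\Lambda\le(\log n)^{-c}$.*

1. *There is a prior on $\mathcal Y_1$ under which $\|\mathsf L^{\le\mathsf D}\|=1+o(1)$ whenever $\mathsf D\,\mathcal E/k^2\le(\log n)^{-c}$.*
2. *If $m=1$ and $\mathcal E=o(k\log(n/k))$, then $\mathsf R^\star=1-o(1)$.*

In item 2 the condition on $\mathcal E$ matches the scan test with no logarithmic loss.

Theorem 2 turns a single placement that defeats $\mathcal A_{\sf ms}$ by a polylogarithmic margin into a random placement that defeats every test, provided rows and columns have small energy. We first stretch the given placement so that the terms of (1) are spread evenly along both axes. We then shift intervals of all dyadic sizes by independent random amounts. The overlap of two such placements splits into centered bilinear sums, and the even spreading bounds their operator norms.

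### 3.3 Smooth-signal regime

Theorems 1 and 2 immediately give the following.

**Corollary 4 (Minimax threshold).** *Suppose that $\kappa\rho\le(\log n)^A\,\mathcal E/k$ for a constant $A\ge0$. This holds for all non-spiky templates when $\kappa$ is polylogarithmic. Then $\mathsf R^\star\to0$ if $\Lambda\vee\mathcal E/k\ge2\log^2n$, and $\mathsf R^\star\to1$ if $\Lambda\vee\mathcal E/k\le(\log n)^{-c-A}$.*

Likewise, for non-spiky templates and $\kappa=1$, Theorems 1 and 3 locate the boundary for polynomials of polylogarithmic degree at $\Lambda\vee\mathcal E/k^2=1$, up to polylogarithmic factors.

For $m=1$, a convex program determines $\Lambda$ up to such factors (Remark 3). In several cases there is a closed form. For $\phi\in\mathbb R^k$, let
$$\|\phi\|_{\rm var}=\max\Big(\sum_U|\phi(U)|^{4/3}\Big)^{3/4},\qquad \mathcal V(\phi)=\frac{\|\phi\|_2^2}{\sqrt n}+\frac{\|\phi\|_{\rm var}^2}{n},$$
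where the maximum is over partitions of $[k]$ into intervals. For $d$ dividing $k$, the *$d$-checkerboard* is $\lambda\phi\phi^\top$, where $\phi\in\{\pm1\}^k$ consists of $d$ alternating runs of equal length.

**Corollary 5 (Explicit values).**

1. *If $m=1$ and $M_1=\phi\tilde\phi^\top$, then $\Lambda\approx\mathcal V(\phi)\mathcal V(\tilde\phi)$.*
2. *For a single $d$-checkerboard, $\Lambda\approx\mathcal E\,(1/n+k^2/(dn^2))$.*
3. *For two constant templates with entries $\lambda$ and $-\lambda$, and $\kappa=1$, $\Lambda\approx\mathcal E\,(1/n+k/n^{3/2})$.*

| Templates | Minimax threshold | Low-degree threshold |
|---|---|---|
| One constant template | $k\wedge n^2/k^2$ | $k^2\wedge n^2/k^2$ |
| One $d$-checkerboard | $k\wedge dn^2/k^2$ | $k^2\wedge n\wedge dn^2/k^2$ |
| Two opposite constants, $\kappa=1$ | $k\wedge n^{3/2}/k$ | $k^2\wedge n^{3/2}/k$ |

*Table 1. Thresholds for $\mathcal E$ under worst-case placement, up to polylogarithmic factors.*

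The first row recovers the homogeneous rates. The second differs sharply from what happens under a uniform placement.

**Corollary 6 (The uniform prior is not least favorable).** *Consider a single $d$-checkerboard with $d=o(\sqrt k)$. Under a uniform placement, a linear test has vanishing Bayes risk once $\mathcal E=\omega(n^2/k^2)$. Hence, for $k\ge n^{4/5}$ and $d=k^{1/2-o(1)}$, the minimax threshold is at least $k^{1/2-o(1)}$ times the Bayes threshold.*

**Remark 1.** Corollary 5(i) of [OJBH26] states that the sum test succeeds throughout the smooth-signal regime when $\mathcal E=\omega(n^2/(m^2k^2))$. This needs an additional assumption ruling out cancellation, since a checkerboard with even $d$ has sum zero. Table 1 shows that no other test attains that rate for all such templates and all placements.

**Remark 2.** The hypothesis of Corollary 4 cannot simply be removed. A template with one nonzero row, of constant magnitude and alternating signs, has $\Lambda\approx\mathcal E/n$ by Corollary 5(1). The largest row norm of $\mathsf X$ detects it when $\mathcal E=\omega(\sqrt{n\log n})$, which is far below $k$ if $k\ge n^{0.6}$.

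## 4 Proofs

### 4.1 Proof of Theorem 1

Let $\Omega=n^{-1/2}\sum_{r=0}^L2^{-r/2}\sum_{I\in\mathcal D_r}\mathbf 1_I\mathbf 1_I^\top$, so that $Q(X)=\langle X,\Omega X\Omega\rangle$. We have $\|\Omega\|_{\rm op}\le C$ and $0\le\Omega_{ij}\le C(n(1+|i-j|))^{-1/2}$. Thus $\|\Omega\|_F^2\le C\log n$.

Under $\mathbb P_Y$, including $Y=0$, the statistic $Q(\mathsf X)-\mathbb EQ(\mathsf Z)$ has mean $Q(Y)$ and variance
$$2\|\Omega\|_F^4+4\|\Omega Y\Omega\|_F^2\le C(\log^2n+Q(Y)).$$
Chebyshev's inequality proves item 1.

A union bound gives $\mathsf R(\mathcal A_{\sf scan})\le((en/k)^{2k}+1)e^{-\mathcal E/8}$, which proves item 2. Item 3 follows from the Gaussian tail bound and $\lambda^2\ge\mathcal E/k^2$. ∎

### 4.2 Proof of Theorem 2

**Likelihood ratio and second moment.** Let $Y,Y'$ be independent draws from a prior on $\mathcal Y_\kappa$, and let $W=\langle Y,Y'\rangle$. We use the standard relations (see [KWB22])
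$$\mathsf R^\star\ge1-\tfrac12\sqrt{\mathbb E_0\mathsf L^2-1},\qquad \mathbb E_0\mathsf L^2=\mathbb Ee^W,\qquad\|\mathsf L^{\le\mathsf D}\|^2=\sum_{j=0}^{\mathsf D}\frac{\mathbb EW^j}{j!}.$$
Suppose that, for some $\epsilon_n\to0$,
$$\|W\|_p\le\epsilon_np\quad\text{for all even }p\le2\mathsf D.\tag{2}$$
Then $\mathbb EW^j/j!\le\|W\|_{2j}^j/j!\le(2e\epsilon_n)^j$ for $1\le j\le\mathsf D$, so $\|\mathsf L^{\le\mathsf D}\|=1+o(1)$. If (2) holds for all even $p$, then $\mathsf R^\star=1-o(1)$.

#### 4.2.1 Construction of the prior

Fix a placement attaining the minimum in (1), with signal $Y^\star$. Let $s_1<\dots<s_K$ be the rows and $\tilde s_1<\dots<\tilde s_{\tilde K}$ the columns used by its blocks, so $K,\tilde K\le n/2$. Define the *composite template* $M_{uv}=Y^\star_{s_u\tilde s_v}$. Every order-preserving embedding of $M$ belongs to $\mathcal Y_\kappa$. Its rows and columns have squared norm at most $\kappa\rho$.

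We describe the construction for rows. Columns are treated in the same way, independently, and their objects carry a tilde. For an interval $U\subset[K]$, put $\operatorname{len}(U)=s_{\max U}-s_{\min U}+1$, and define $\operatorname{len}(V)$ likewise for column intervals.

**Lemma 1 (Control of rectangle sums).** *There is a nonnegative $K\times\tilde K$ matrix $\pi$ of total mass $\Lambda$ such that, for all intervals $U,V$,*
$$M(U\times V)^2\le Cn\sqrt{\operatorname{len}(U)\operatorname{len}(V)}\;\pi(U\times V).\tag{3}$$

*Proof.* Each nonzero term of $Q(Y^\star)$ comes from a rectangle $I\times J$ containing some $(s_u,\tilde s_v)$. Assign the value of the term to one such $(u,v)$. This defines $\pi$.

Split $[s_{\min U},s_{\max U}]$ into maximal dyadic intervals $I$. There are at most two of each length, so $\sum_I\sqrt{|I|}\le C\sqrt{\operatorname{len}(U)}$. Split the column range similarly. By Cauchy–Schwarz,
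$$M(U\times V)^2\le\sum_{I,J}\sqrt{|I||J|}\cdot\sum_{I,J}\frac{Y^\star(I\times J)^2}{\sqrt{|I||J|}},$$
and the last sum is at most $n\,\pi(U\times V)$. ∎

**Remark 3.** For $m=1$, minimize the mass of $\pi\ge0$ subject to (3), allowing real positions $s_u,\tilde s_v\in[1,n]$ with consecutive gaps at least $1$. This is a convex program, because the right side of (3) is log-concave. Its value is at most $\Lambda$. Conversely, round the positions of a feasible point down. By (3), each pair $(r,q)$ in (1) then contributes at most $C$ times the mass of $\pi$. So the value is $\approx\Lambda$.

From now on, $\pi$ is any nonnegative matrix satisfying (3) with mass $\Lambda_0\lesssim\Lambda$. We use this freedom in Section 4.3.

**Slots.** With $s_0=0$, set
$$a_u=\Big\lceil\frac1{12}\Big(\frac nK+s_u-s_{u-1}+\frac{n\pi_{u\bullet}}{\Lambda_0}\Big)\Big\rceil,\qquad N=\sum_ua_u\in\Big[\frac n{12},\frac{3n}4\Big].\tag{4}$$
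Partition $[N]$ into consecutive intervals $D_1,\dots,D_K$ with $|D_u|=a_u$. Let $P$ be the $N\times K$ matrix with columns $\mathbf 1_{D_u}/a_u$.

**Lemma 2 (Even spreading).** *For all intervals $O\subset[N]$, $\tilde O\subset[\tilde N]$ and all $u$,*
$$\begin{aligned}(PM\tilde P^\top)(O\times\tilde O)^2&\le Cn\,|O|^{1/2}|\tilde O|^{1/2}\,(P\pi\tilde P^\top)(O\times\tilde O),\\ (M\tilde P^\top)(\{u\}\times\tilde O)^2&\le Cn\,|\tilde O|^{1/2}\,(\pi\tilde P^\top)(\{u\}\times\tilde O).\end{aligned}$$
*The row and column sums of $P\pi\tilde P^\top$ and the column sums of $\pi\tilde P^\top$ are at most $12\Lambda_0/n$. Row $u$ of $\pi\tilde P^\top$ has sum at most $12\Lambda_0a_u/n$.*

*Proof.* The slots contained in $O$ form an interval of indices, and at most two other slots meet $O$. Hence $P^\top\mathbf 1_O$ is a sum of at most three vectors $\theta\mathbf 1_U$, where $0\le\theta\le1$ and, by (4), $\operatorname{len}(U)\le12|O|$. The same holds for columns. Apply (3) to the at most nine resulting rectangles and use $\theta^2\le\theta$. The bounds on the sums follow from $\pi_{u\bullet}/a_u\le12\Lambda_0/n$ and its column analogue. ∎

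**Random warp.** Let $B=15L$, and let $R$ be the least integer with $B2^R\ge N$. For large $n$ we have $1\le R\le L$. For $0\le r\le R$, the *nodes of level $r$* are the intervals of $[N]$ on which $j_r(x)=\lfloor(x-1)/(B2^r)\rfloor$ is constant. Nodes of different levels are regarded as distinct. They form a binary tree with its root at level $R$.

Each node $I$ of level $r\ge1$ receives an independent *shift* $\xi_I$, uniform on $\{0,\dots,2^r-1\}$. Write $I_r(x)$ for the level-$r$ node containing $x$, and define
$$b(x)=x+\sum_{r=1}^R2^rj_r(x),\qquad h(x)=b(x)+\sum_{r=1}^R\xi_{I_r(x)}.$$
Each function $2^rj_r(x)+\xi_{I_r(x)}$ is nondecreasing, so $h$ is strictly increasing. Also $1\le h\le N+RN/B+2^{R+1}\le N(1+(R+4)/B)\le n$.

**The prior.** Choose $x_u$ uniformly from $D_u$, independently, and put row $u$ of $M$ at position $h(x_u)$. Thus
$$Y=\Phi M\tilde\Phi^\top\in\mathcal Y_\kappa,$$
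where $\Phi$ has columns $\delta_{h(x_u)}$.

#### 4.2.2 Decomposition into layers

Let $I$ be a node of level $r$, and condition on the shifts of levels above $r$. Let $C_I$ be the smallest interval containing all possible values of $h$ on $I$. It is a deterministic interval translated by the sum of the shifts of the strict ancestors of $I$, and
$$|C_I|\le B2^r+\sum_{j=1}^r\big((2^r-2^j)+(2^j-1)\big)\le2B2^r.$$
The intervals $C_I$ of one level are disjoint, since $h$ is increasing for every choice of the shifts.

Let $H$ be the $n\times N$ matrix with columns $\delta_{h(x)}$. Let $H_r$ be its conditional expectation given the shifts of levels at least $r$. Then $H_1=H$, and
$$\Phi=(\Phi-HP)+\sum_{r=1}^R(H_r-H_{r+1})P+H_{R+1}P .$$
We call these $R+2$ terms *layers*. We write each layer as $\sum_I\Delta_I$, and attach to it a number $\sigma$, weights $w_I$, and vectors $f_I\ge0$.

- **The fine layer** is $\Phi-HP$. Its indices are $u\in[K]$, and $\Delta_u$ retains only column $u$. The *local variable* of $u$ is $x_u$, and the *background* consists of all shifts. Put $\sigma=1$, $w_u=a_u$ and $f_u=\frac12(\delta_{h(x_u)}+\mathbf 1_{h(D_u)}/a_u)$.
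- **The layer of level $r$** is indexed by the nodes of level $r$, with $\Delta_I=(H_r-H_{r+1})\operatorname{diag}(\mathbf 1_I)P$. The local variable is $\xi_I$, and the background consists of the shifts above level $r$. Put $\sigma=2B2^r$, $w_I=1$ and $f_I=\sigma^{-1/2}\mathbf 1_{C_I}$.
- **The last layer**, $H_{R+1}P$, is deterministic. We will only estimate absolute moments of the overlap within one pair of layers, and these are unchanged if a layer is multiplied by an independent random sign. We do so, and treat it as a second layer of level $R$ whose local variable is the sign.

In every layer, conditionally on the background, the local variables are independent, and $\Delta_I$ is a centered function of its own local variable. Let $\bar f_I$ be the average of $f_I$ over that variable. The $f_I$ have disjoint supports, and
$$\|f_I\|_1\le\sigma^{1/2},\qquad\sum_If_I\le\sigma^{-1/2},\qquad\sum_Iw_I\bar f_I\le\sigma^{-1/2},\tag{5}$$
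where the last two bounds hold coordinatewise.

A pair $\alpha$ of a row layer and a column layer gives a component $Y_\alpha=\sum_{I,J}\Delta_IM\tilde\Delta_J^\top$. Let $W_\alpha=\langle Y_\alpha,Y'_\alpha\rangle$, where primes denote an independent copy of the whole construction. After transposing if necessary, every pair falls under one of the three cases below.

**Lemma 3 (Envelopes).** *For each pair there is a deterministic nonnegative matrix $e$ such that $|\Delta_IM\tilde\Delta_J^\top|\le\sqrt{e_{IJ}}\,f_I\tilde f_J^\top$ entrywise and*
$$\max_Ie_{I\bullet}\le\gamma,\qquad\max_I\frac{e_{I\bullet}}{w_I}\cdot\max_Je_{\bullet J}\le\gamma^2.\tag{6}$$
*Here one can take:*

1. *$\gamma\lesssim\Lambda$, if the row and column layers have levels $r\le q$;*
2. *$\gamma\lesssim\Lambda+\max_u\sum_vM_{uv}^2/\tilde a_v$, if only the row layer is fine;*
3. *$\gamma=16\kappa\rho$ and $e_{uv}=16M_{uv}^2$, if both layers are fine.*

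*Proof.* Let $\nu_j$ be the mass function of a sum of independent shifts of levels $1,\dots,j$, with $\nu_0=\delta_0$. Convolution with a probability distribution increases neither the maximum nor the total variation of a function. So $\nu_j$ has maximum at most $2^{-j}$ and total variation at most $2^{1-j}$.

On a node $I$ of level $r$, the functions $x\mapsto(H_r)_{ix}$ and $x\mapsto(H_{r+1})_{ix}$ are translates of $\nu_{r-1}$ and $\nu_r$, evaluated at the monotone sequence $i-b(x)$. They vanish unless $i\in C_I$. By summation by parts, each is a linear combination of indicators of subintervals of $I$, with coefficients of total absolute value at most $C2^{-r}$.

*Case 1.* Applying this in both coordinates, we may take
$$e_{IJ}=CB^22^{-r-q}\max_{O\subset I,\,\tilde O\subset J}(PM\tilde P^\top)(O\times\tilde O)^2\lesssim n2^{-(r+q)/2}(P\pi\tilde P^\top)(I\times J),$$
where the maximum is over intervals and we used Lemma 2. The same lemma gives $e_{I\bullet}\lesssim2^{(r-q)/2}\Lambda$ and $e_{\bullet J}\lesssim2^{(q-r)/2}\Lambda$. Since $r\le q$, (6) follows.

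*Case 2.* The nonzero column of $\Delta_u$ is bounded in absolute value by $2f_u$. If the column layer has level $q$, we may therefore take
$$e_{uJ}=CB2^{-q}\max_{\tilde O\subset J}(M\tilde P^\top)(\{u\}\times\tilde O)^2.$$
Lemma 2 gives $e_{u\bullet}/a_u\lesssim2^{-q/2}\Lambda$ and $e_{\bullet J}\lesssim2^{q/2}\Lambda$. By Cauchy–Schwarz, also $e_{u\bullet}\lesssim\sum_x(M\tilde P^\top)_{ux}^2=\sum_vM_{uv}^2/\tilde a_v$.

*Case 3.* Use the bounds $2f_u$ and $2\tilde f_v$, together with $w_u\ge1$. ∎

#### 4.2.3 Overlap estimates

**Lemma 4 (Unpredictability).** *Fix a layer and deterministic vectors $F_I\ge0$ with $\|F_I\|_1\le w_I\sigma^{1/2}$. Then $\zeta=\sum_I\langle\bar f_I,F_I\rangle$ satisfies $\mathbb E\exp(\zeta/(2B^3))\le2$.*

*Proof.* First fix a level $r\ge0$ and an integer $y_I$ for each node of that level. Call $I$ a *hit* if $y_I\in C_I$, and let $\mathsf N$ be the number of hits.

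Consider nodes $I_1<\dots<I_t$ of level $r$. Put $\tau_1=R$. For $j\ge2$, let $\tau_j\ge r$ be the highest level at which $I_{j-1}$ and $I_j$ have different ancestors, counting a node as its own ancestor.

If $\tau_j>r$, the shift of the level-$\tau_j$ ancestor of $I_j$ translates $C_{I_j}$ and does not affect $C_{I_1},\dots,C_{I_{j-1}}$. Conditioning on all other shifts shows that $I_j$ is a hit with probability at most $2B2^{r-\tau_j}$, given that its predecessors are hits. This bound is trivial if $\tau_j=r$.

Given $I_{j-1}$ and $\tau_j$, there are at most $2^{\tau_j-r}$ choices of $I_j$. There are at most $2^{R-r}$ choices of $I_1$. Therefore
$$\mathbb E\binom{\mathsf N}t\le(2B(R+1))^t .$$
With $\theta=1/(4B(R+1))$, summing over $t$ gives $\mathbb E(1+\theta)^{\mathsf N}\le2$. Hence $\mathbb E\exp(\mathsf N/(2B^2))\le2$. Drawing the $y_I$ at random and using Jensen's inequality, we obtain
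$$\mathbb E\exp\Big(\frac1{2B^2}\sum_I\mu_I(C_I)\Big)\le2\tag{7}$$
for all deterministic sub-probability vectors $\mu_I$.

For a layer of level $r$, take $\mu_I=\sigma^{-1/2}F_I$. For the fine layer, put $\mu_x=F_u/a_u$ for $x\in D_u$, so that $\zeta=\sum_x\mu_x(\{h(x)\})$. For each node $I$ of level $0$, put $\mu_I=B^{-1}\sum_{x\in I}\mu_x$. Then $\zeta\le B\sum_I\mu_I(C_I)$, and (7) applies. ∎

**Lemma 5 (One pair of layers).** *With $\gamma$ as in (6), $\|W_\alpha\|_p\lesssim p\gamma$ uniformly in $p\ge1$.*

*Proof.* Define
$$\Pi_{II'}=\langle f_I,f'_{I'}\rangle,\qquad\bar\Pi_{II'}=\langle\bar f_I,f'_{I'}\rangle,\qquad\Psi_{JJ'}=\langle\tilde f_J,\tilde f'_{J'}\rangle.$$
By (5), all row and column sums of $\Pi$ and $\Psi$ are at most $1$, and $\sum_Iw_I\bar\Pi_{II'}\le1$. Let $z_{IJ}=\langle\Delta_IM\tilde\Delta_J^\top,Y'_\alpha\rangle$, so that $W_\alpha=\sum_{I,J}z_{IJ}$. Lemma 3 and Cauchy–Schwarz give
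$$|z_{IJ}|\le\sqrt{e_{IJ}}\sum_{I',J'}\Pi_{II'}\Psi_{JJ'}\sqrt{e_{I'J'}},\qquad z_{IJ}^2\le e_{IJ}(\Pi e\Psi^\top)_{IJ}.\tag{8}$$
Condition on the primed copy and on both backgrounds. Fix $t=\pm1/(4\gamma B^{3/2})$.

*Row variables.* Write $\mathbb E_{\rm row}$ for the average over the row local variables. Under it, the sums $z_{I\bullet}$ are independent and centered. By (8),
$$z_{I\bullet}^2\le e_{I\bullet}\sum_J(\Pi e\Psi^\top)_{IJ}\le\gamma^2.$$
Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_{\rm row}\exp(tW_\alpha)\le\exp\Big(t^2\sum_I\mathbb E_{\rm row}z_{I\bullet}^2\Big)=\exp\Big(t^2\Big\|\sum_JG_J\Big\|^2\Big).\tag{9}$$
Here $G_J=(z_{IJ})_I$ is viewed as a vector in the finite-dimensional Hilbert space with $\|G_J\|^2=\sum_I\mathbb E_{\rm row}z_{IJ}^2$.

*Column variables.* Each $G_J$ is a centered function of the local variable of $J$. Let $\Gamma$ be the Gram matrix of these vectors. For every unit vector $\theta$, (8) and (6) yield
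$$\theta^\top\Gamma\theta=\sum_I\mathbb E_{\rm row}\Big(\sum_J\theta_Jz_{IJ}\Big)^2\le\sum_J\theta_J^2\sum_Ie_{I\bullet}(\bar\Pi e\Psi^\top)_{IJ}\le\gamma^2.$$
By symmetrization, the average of (9) over the column local variables is at most that of $\exp(4t^2\|\sum_J\varepsilon_JG_J\|^2)$, where the $\varepsilon_J$ are independent random signs. Let $g$ be a standard Gaussian vector in the Hilbert space. Linearizing the square with $g$ and averaging over the signs gives
$$\mathbb E_\varepsilon\exp\Big(4t^2\Big\|\sum_J\varepsilon_JG_J\Big\|^2\Big)\le\mathbb E_g\exp\Big(4t^2\sum_J\langle g,G_J\rangle^2\Big)=\det(\mathrm{Id}-8t^2\Gamma)^{-1/2}.$$
Since $8t^2\|\Gamma\|_{\rm op}\le1/2$, this is at most $\exp(8t^2\operatorname{tr}\Gamma)$.

*Row background.* Put $A=e\Psi e^\top$ and $F_I=\sum_{I'}A_{II'}f'_{I'}$. By (8),
$$\sum_{I,J}z_{IJ}^2\le\sum_I\langle f_I,F_I\rangle,\qquad\operatorname{tr}\Gamma\le\sum_I\langle\bar f_I,F_I\rangle.\tag{10}$$
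We have $A_{I\bullet}\le e_{I\bullet}\max_Je_{\bullet J}\le\gamma^2w_I$, so $\|F_I\|_1\le\gamma^2w_I\sigma^{1/2}$. The $F_I$ depend only on the column variables and the primed copy, and are thus independent of the row background.

As $8t^2\gamma^2=1/(2B^3)$, Lemma 4 applied to $F_I/\gamma^2$ gives $\mathbb E\exp(tW_\alpha)\le2$ for both signs of $t$. Hence $\|W_\alpha\|_p\le Cp\gamma B^{3/2}$. ∎

**Summing the components.** We have $Y=\sum_\alpha Y_\alpha$, without the auxiliary signs. For even $p$, independence and Cauchy–Schwarz give
$$\mathbb E\langle Y_\alpha,Y'_{\alpha'}\rangle^p=\langle\mathbb EY_\alpha^{\otimes p},\mathbb EY_{\alpha'}^{\otimes p}\rangle\le(\mathbb EW_\alpha^p\;\mathbb EW_{\alpha'}^p)^{1/2}.$$
Let $\circ$ denote the pair of fine layers. There are $O(L^2)$ pairs, so
$$\|W\|_p\le\Big(\sum_\alpha\|W_\alpha\|_p^{1/2}\Big)^2\le2\|W_\circ\|_p+CL^4\max_{\alpha\ne\circ}\|W_\alpha\|_p.\tag{11}$$
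Slot lengths are at least $1$, so Lemmas 3 and 5 give $\|W\|_p\lesssim p(\Lambda+\kappa\rho)$. For large $c$, this is (2) for all even $p$. ∎

### 4.3 Proof of Theorem 3

Since $\kappa=1$, the rows and columns of $M$ are partitioned into sets $U_\ell$ and $V_\ell$ of size $k$, and $M$ vanishes outside the blocks $U_\ell\times V_\ell$.

Start with the matrix $\pi$ of Lemma 1 and add $\lambda_\ell^2/n$ to each entry in $U_\ell\times V_\ell$. The term $r=q=0$ of (1) shows that $\Lambda\ge\sum_\ell\|M_\ell\|_F^2/n$. Hence the new mass satisfies $\Lambda_0\le(1+C_{\rm sp})\Lambda$. We use the prior built from this $\pi$. By (4),
$$a_u,\ \tilde a_v\ge\frac{k\lambda_\ell^2}{12\Lambda_0}\qquad(u\in U_\ell,\ v\in V_\ell).\tag{12}$$
Thus $\sum_vM_{uv}^2/\tilde a_v\le12\Lambda_0$, and likewise with rows and columns exchanged. Lemmas 3 and 5 give
$$\|W_\alpha\|_p\lesssim p\Lambda\qquad(\alpha\ne\circ).\tag{13}$$

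It remains to bound $W_\circ$. We keep the notation of Lemma 5, with $e_{uv}=16M_{uv}^2$, and use two standard estimates.

First, let $\chi$ be a sum of independent $[0,b]$-valued variables with $\mathbb E\chi\le\mu$. The bound $\mathbb E\exp(t\chi/b)\le\exp(\mu\exp(t)/b)$ gives
$$\|\chi\|_p\le C\,(\mu\exp(t)+pb)/t\qquad(t>0,\ p\ge1).\tag{14}$$

Second, the Hanson–Wright inequality [RV13] states that, for a fixed matrix $z$ and independent random sign vectors, $\|\varepsilon^\top z\tilde\varepsilon\|_p\le C(\sqrt p\|z\|_F+p\|z\|_{\rm op})$. Symmetrizing in the row local variables and then in the column local variables gives
$$\|W_\circ\|_p\le C\sqrt p\,\big\|\|z\|_F\big\|_p+Cp\,\big\|\|z\|_{\rm op}\big\|_p.\tag{15}$$

#### 4.3.1 Low-degree bound

Let $\tilde\beta$ be the largest of the $2m$ quantities
$$\sum_{\ell'}\lambda_{\ell'}^2\Psi(V_\ell\times V_{\ell'}),\qquad\sum_{\ell'}\lambda_{\ell'}^2\Psi(V_{\ell'}\times V_\ell),\qquad\ell\in[m].$$
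Define $\beta$ in the same way from $\Pi$ and the sets $U_\ell$.

Condition on everything except the primed column local variables. The first quantity is then a sum, over primed columns, of independent $[0,\lambda^2]$-valued terms. By (5) and (12), its mean is at most $\|\sum_{v\in V_\ell}\tilde f_v\|_1\cdot12\Lambda_0/k\le12\Lambda_0$. The other quantities are handled symmetrically. Apply (14) with $t=1$ and exponent $p+L$. Since $2m\le n$, we get
$$\|\beta\|_p+\|\tilde\beta\|_p\lesssim\Lambda+p\lambda^2.\tag{16}$$

For $u\in U_\ell$, the first bound in (8) gives
$$\sum_v|z_{uv}|\le16\max_{\ell'}\lambda_\ell\lambda_{\ell'}\Psi(V_\ell\times V_{\ell'})\le16\tilde\beta.$$
Similarly, the absolute column sums of $z$ are at most $16\beta$. Hence $\|z\|_{\rm op}\le16(\beta\vee\tilde\beta)$.

For the Frobenius norm we use (10). For $u\in U_\ell$,
$$A_{uu'}\le C\lambda^2\tilde\beta,\qquad A_{u\bullet}\le Ck\lambda_\ell^2\tilde\beta\le C\Lambda_0a_u\tilde\beta.$$
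Condition on the column variables and the primed copy, which fixes $\tilde\beta$ and the $F_u$. Given also the row shifts, the terms $\langle f_u,F_u\rangle$ are independent and lie in $[0,C\lambda^2\tilde\beta]$. Their total mean is $\sum_u\langle\bar f_u,F_u\rangle$. By Lemma 4, its $L^p$ norm over the row shifts is $\lesssim p\Lambda\tilde\beta$. So (14) and (16) give
$$\big\|\|z\|_F^2\big\|_p\lesssim p(\Lambda+\lambda^2)\|\tilde\beta\|_p\lesssim p(\Lambda+p\lambda^2)^2.$$

Combining these bounds with (11), (13) and (15) yields
$$\|W\|_p\lesssim p(\Lambda+p\lambda^2).$$
Since $\lambda^2\le C_{\rm sp}\mathcal E/k^2$, condition (2) holds for the stated $\mathsf D$. This proves item 1.

#### 4.3.2 A single template

Let $m=1$, and let $\chi$ and $\tilde\chi$ be the sums of all entries of $\Pi$ and of $\Psi$. They are independent and at most $k$.

Given the row shifts and the primed copy, $\chi=\sum_u\Pi_{u\bullet}$ is a sum of independent $[0,1]$-valued terms. Its mean is at most $12k^2/n$, because $a_u\ge n/(12k)$. With $t=\log(n/k)$, (14) gives
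$$\|\chi\|_p,\ \|\tilde\chi\|_p\le b_p:=k\wedge\frac{C(k+p)}t.$$

By (8), $|z_{uv}|\le16\lambda^2\Pi_{u\bullet}\Psi_{v\bullet}$. Hence $|W_\circ|\le16\lambda^2\chi\tilde\chi$ and $\|z\|_{\rm op}\le\|z\|_F\le16\lambda^2\sqrt{\chi\tilde\chi}$. Together with (15), this gives
$$\|W_\circ\|_p\le C\lambda^2\min(pb_p,b_p^2)\le Cp\lambda^2k/t.$$
For the last step, use $b_p\le Ck/t$ when $p\le k$, and $b_p^2\le k\cdot Cp/t$ when $p>k$.

By assumption $\lambda^2k/t=o(1)$. Thus (11) and (13) give (2) for all even $p$, proving item 2. ∎

### 4.4 Proof of Corollary 5

Put $Q_1(y)=y^\top\Omega y$, so that $Q(y\tilde y^\top)=Q_1(y)Q_1(\tilde y)$.

**Rank-one templates.** It suffices to show that the minimum of $Q_1(y)$ over order-preserving embeddings $y$ of $\phi$ is $\approx\mathcal V(\phi)$.

The term $r=0$ gives $Q_1(y)\ge\|\phi\|_2^2/\sqrt n$. The proof of Lemma 1, in one coordinate, gives a vector $\pi\ge0$ of mass $Q_1(y)$ with $\phi(U)^2\le C\sqrt{n\operatorname{len}(U)}\,\pi(U)$. For any partition into intervals, Hölder's inequality then yields
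$$\sum_U|\phi(U)|^{4/3}\le Cn^{1/3}\sum_U\operatorname{len}(U)^{1/3}\pi(U)^{2/3}\le C(nQ_1(y))^{2/3}.$$
Hence $\mathcal V(\phi)\le CQ_1(y)$.

For the converse we parametrize by variation, a standard device for paths of finite $p$-variation [FV10]. Let $\eta_u=\|(\phi_1,\dots,\phi_u)\|_{\rm var}^{4/3}$, so that $|\phi((u,v])|^{4/3}\le\eta_v-\eta_u$. Place coordinate $u$ at $u+\lfloor n\eta_u/(2\eta_k)\rfloor\le n$.

If $I\in\mathcal D_r$ contains exactly the coordinates $u,\dots,v$, then $\eta_v-\eta_u\le2^{r+1}\eta_k/n$. Therefore
$$y(I)^2\le2\phi_u^2+2(\eta_v-\eta_u)\,(2^{r+1}\eta_k/n)^{1/2}.$$
Summing over $I$ and $r$ gives $Q_1(y)\le C\|\phi\|_2^2/\sqrt n+CL\eta_k^{3/2}/n\lesssim\mathcal V(\phi)$.

**Checkerboards.** Here $|\phi(U)|\le|U|\wedge(k/d)$. So $\sum_U|\phi(U)|^{4/3}\le k(k/d)^{1/3}$, with equality for the partition into runs. Thus $\mathcal V(\phi)=k/\sqrt n+k^2/(n\sqrt d)$, and item 2 follows from $\mathcal E=\lambda^2k^2$.

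**Opposite constants.** The terms $(r,q)=(0,0)$ and $(0,L)$ of (1) give the lower bound.

For the upper bound, alternate the rows of the two blocks at spacing $\lfloor n/(2k)\rfloor$, and do the same for the columns. Then $Y=\frac\lambda2(y_+y_-^\top+y_-y_+^\top)$, where $y_+$ and $y_-$ embed the constant and the alternating sign vector of length $2k$. For $I\in\mathcal D_r$ we have $|y_-(I)|\le1$ and $y_+(I)\le1+C2^rk/n$. Hence $Q_1(y_-)\le Ck/\sqrt n$ and $Q_1(y_+)\le C(k/\sqrt n+k^2/n)$. Since $\sqrt Q$ is a norm, $Q(Y)\le\lambda^2Q_1(y_+)Q_1(y_-)$, which proves item 3. ∎

### 4.5 Proof of Corollary 6

Split $[n]$ at the points $\lfloor jn/d\rfloor$. Let $y\in\{\pm1\}^n$ equal, on the $j$-th piece, the sign of the $j$-th run of $\phi$.

For a uniform row set $S$, the count $N_j=|S\cap[1,\lfloor jn/d\rfloor]|$ has mean within $1$ of $jk/d$ and variance at most $k$. The number of template rows that land outside the piece corresponding to their run is at most $\sum_j|N_j-jk/d|$. This has expectation at most $d(\sqrt k+1)=o(k)$. The same holds for columns.

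Hence $y^\top Yy=(1-o(1))\lambda k^2$ with probability $1-o(1)$, while $y^\top\mathsf Zy\sim\mathcal N(0,n^2)$. Rejecting when $y^\top\mathsf Xy\ge\lambda k^2/2$ has vanishing Bayes risk if $\lambda k^2=\omega(n)$, that is, if $\mathcal E=\omega(n^2/k^2)$.

Finally, if $k\ge n^{4/5}$ and $d\le\sqrt k$, then $dn^2/k^2\le k$. By Corollaries 4 and 5, the minimax threshold is then $\approx dn^2/k^2$. ∎

## 5 Conclusion and Future Directions

For non-spiky mean templates whose blocks share rows and columns at most polylogarithmically often, we determined the minimax detection threshold up to polylogarithmic factors. In this setting, the worst-case guarantees of [OJBH26] become optimal up to such factors once the sum test is replaced by the multiscale test. The energy alone does not determine the threshold. Oscillation within a template and cancellation between templates can each change it by a power of $n$.

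Several questions remain. Templates with heavy rows require further tests, as Remark 2 shows, and the same may be true when many blocks share rows. We have not optimized the powers of $\log n$. Our computational bound concerns low-degree polynomials, and a reduction from planted clique would strengthen it. We also leave open whether $\sqrt k$ is the largest possible ratio between the minimax and Bayes thresholds.
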